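\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\poly}{\mathtt{poly}}

\title{Approximation Algorithms for Maximum Selection\\ Fine-Balance Matching with Metric Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum selection $\kappa$-fine-balance matching ($\kappa$-MSBM) one selects as many treatment samples as fine balance permits and assigns $\kappa$ control samples to each, at minimum total distance. Hochbaum, Levin and Rao proved it NP-hard for $\kappa\ge3$, even with one covariate of one level. For metric distances we give two deterministic algorithms whose approximation ratio is a polynomial in $\kappa$ alone, and so is constant for every fixed $\kappa$. The first allows any number $P$ of covariates and any numbers of levels, and takes polynomial time for fixed $\kappa$. Given a feasible selection size, it meets that size and balances every level up to an additive $O(\kappa^2P)$. The second attains exact fine balance and the maximum selection size, and is fixed-parameter tractable in $\kappa$ and the total number of levels. For $\kappa\ge3$, no finite ratio with exact balance and maximum size is possible in polynomial time if either the distances or the number of levels is unrestricted, unless $\mathrm{P}=\mathrm{NP}$.
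\end{abstract}

\section{Introduction}

A matched observational study compares treatment samples with control samples that resemble them. Its designer wants the matched sets to be close, the selected groups to have the same distribution of each covariate, and the study to be large. When controls are in short supply some treatment samples must be left out, so both groups have to be selected together with the matching.

Let there be $P$ nominal covariates. Covariate $p$ divides the treatment group into levels $L_{p,1},\dots,L_{p,k_p}$ and the control group into levels $L'_{p,1},\dots,L'_{p,k_p}$. Let $k=\sum_pk_p$ be the total number of levels, and let the integer $\kappa\ge1$ be the matching ratio.

\begin{definition}
For a set $S$ of treatment samples and a set $S'$ of $\kappa|S|$ control samples, the \emph{imbalance} of level $(p,i)$ is $\big|\kappa|S\cap L_{p,i}|-|S'\cap L'_{p,i}|\big|$. The pair is \emph{finely balanced} if all imbalances are zero. Its \emph{cost} is the least total distance of an assignment of $S'$ to $S$ that gives exactly $\kappa$ controls to each member of $S$.
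\end{definition}

Let $\OPT_s$ be the least cost of a finely balanced pair with $|S|=s$. The \emph{maximum selection $\kappa$-fine-balance matching} problem ($\kappa$-MSBM) of Hochbaum, Levin and Rao \cite{HLR} asks for a pair attaining $\OPT_s$ at the largest feasible $s$. It is the most general of their three problem families. For the other two, which ignore distances or select all treatment samples, they give algorithms that are fixed-parameter tractable (FPT) in $K=\prod_pk_p$. For $\kappa$-MSBM they give algorithms only when $\kappa=1$, and they prove NP-hardness for $\kappa\ge3$ with a single level.

That proof shows that it is hard to decide whether the optimum is zero, so it also rules out every approximation ratio. Its distances, however, violate the triangle inequality. We call an instance \emph{metric} if its distances are rational and extend to a metric on all samples, with distinct samples allowed to be at distance zero. Distances given by a norm, such as the unsquared Mahalanobis distance, satisfy the triangle inequality. This paper concerns metric instances.

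\subsection{Related literature}

Fine balance is due to Rosenbaum et al.\ \cite{RRS}, and Yang et al.\ \cite{YSSR} minimize the deviation from it. Both treat one covariate and match every treatment sample. Cardinality matching \cite{ZPR} selects both groups by integer programming and pairs them afterwards, so distances play no part in the selection. Karmakar et al.\ \cite{KSR} use the triangle inequality to approximate matchings of several groups with near-fine balance. We know of no earlier constant ratio for metric $\kappa$-MSBM with $\kappa\ge3$ and several levels.

With one level and all controls matched, $\kappa$-MSBM is a case of the uniform capacitated median problem. That problem has a logarithmic approximation \cite{ABMMW}, and constant approximations that slightly violate the capacities or the number of facilities \cite{Li,DL}. These results hold for arbitrary capacities, but they neither select the clients nor impose balance constraints.

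We use several known ideas. Our rounding lemma is the counting argument of Beck and Fiala \cite{BF}, as adapted to matroids by Kir\'aly et al.\ \cite{KLS} (see \cite{BLRT} for a weighted version). Our divisibility inequalities are the cardinality-forcing inequalities of Gr\"otschel \cite{Gr}, which are close to the rectangle inequalities of Li \cite{Li}. As in \cite{Li}, we use the ellipsoid method with a procedure that either rounds a point or cuts it off. The samples are partitioned by the primal--dual method of Goemans and Williamson \cite{GW}. Exact balance is restored using the Steinitz lemma, in the manner of \cite{EW}, and color coding \cite{AYZ}.

\subsection{Contributions}

We write $\poly$ for a polynomial in the input length whose degree is an absolute constant. Our first result places no restriction on the covariates.

\begin{theorem}\label{thm:near}
There is a deterministic algorithm with running time $2^{\kappa^{O(1)}}\poly$ that does the following. Given a metric instance and a size $s$ for which a finely balanced pair exists, it returns $S,S'$ with $|S'|=\kappa|S|$ and cost at most $\kappa^{O(1)}\OPT_s$. Both $\big||S|-s\big|$ and the imbalance of every level are at most $(\kappa+4)(\kappa P+1)$.
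\end{theorem}

The ratio does not depend on the numbers of samples, covariates or levels, and the imbalance does not depend on the numbers of samples or levels. The size $s$ is an input because the largest feasible size is NP-hard to compute \cite{HLR}. One may run the algorithm for every $s$.

Our second result removes the additive errors when there are few levels.

\begin{theorem}\label{thm:exact}
For some computable function $f$, metric $\kappa$-MSBM has a deterministic $\kappa^{O(1)}$-approximation algorithm with running time $f(\kappa,k)\cdot\poly$. Its output is finely balanced and of maximum size.
\end{theorem}

After redundant one-level covariates are deleted we have $k\le K$. So for fixed $\kappa$ this is FPT in the parameter of \cite{HLR}, with a ratio independent of that parameter.

We also show that exact balance cannot be approximated when the number of levels is unrestricted, and that the additive error in Theorem~\ref{thm:near} must grow with $P$. Table~\ref{tab} summarizes the results. The polynomial in $\kappa$ is large and we have not optimized it. We do not obtain a ratio independent of $\kappa$.

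\begin{table}[h]
\centering
\caption{Approximability of $\kappa$-MSBM for fixed $\kappa\ge3$.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Distances & Levels & Balance and size & Ratio\\ \hline
arbitrary & one & exact & every ratio NP-hard \cite{HLR}\\
metric & unrestricted & exact & every ratio NP-hard (Theorem~\ref{thm:hard})\\
metric & parameter & exact & $O(1)$, FPT time (Theorem~\ref{thm:exact})\\
metric & unrestricted & within $O(P)$, size given & $O(1)$, polynomial time (Theorem~\ref{thm:near})\\ \hline
\end{tabular}
\end{table}

\subsection{Paper overview}

Section~\ref{sec:prelim} contains notation and three lemmas. Theorem~\ref{thm:near} is proved in Section~\ref{sec:near} and Theorem~\ref{thm:exact} in Section~\ref{sec:fpt}. The hardness results are in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be the set of all samples and $c$ the metric, scaled to be integral. It can be computed by shortest paths from the treatment--control distances. We write $c(F)$ for the length of an edge set $F$, $b(S)$ for $\sum_{v\in S}b_v$, $\mathbf 1_v$ for a unit vector, and $\partial S$ for the set of pairs with exactly one member in $S$.

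Give each control the \emph{charge} $q_v=1$ and each treatment sample the charge $q_v=-\kappa$. For $X\in\mathbb R^V$ let $qX=(q_vX_v)_{v\in V}$. If $b(V)=0$, let $\|b\|$ be the minimum cost of an uncapacitated flow with supplies $b$ and arc costs $c$. This is a seminorm. By the triangle inequality it is also the optimum of the transportation problem from the positive to the negative entries of $b$. A \emph{selection} is a vector $X\in\{0,1\}^V$ with $(qX)(V)=0$, and its cost is $\|qX\|$.

The vertices of a connected graph of length $\ell$ have a \emph{tour order}, obtained by depth-first search, in which consecutive distances sum to at most $2\ell$. If $b$ is supported on these vertices, sums to zero, and has all prefix sums in $[-\gamma,\gamma]$, then $\|b\|\le2\gamma\ell$.

\begin{lemma}\label{lem:split}
Consider items located at points of $V$, with integer charges in $[-W,W]$ that sum to zero. Let $b_v$ be the total charge at $v$. The items can be partitioned into sets of charge zero, each with at most $3W$ items and a center in $V$, so that the distances from the items to their centers sum to at most $2W\|b\|$.
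\end{lemma}

\begin{proof}
A set with total charge in $[-W,W]$ can be ordered so that all partial sums lie in $[-W,W]$: take a positive item when the sum is nonpositive and a negative item otherwise, for as long as possible, and then take the rest. If the set has no nonempty subset of charge zero, the partial sums are distinct, so it has at most $2W$ items. Hence a minimal set of charge zero has at most $2W+1$ items.

Take a basic optimal solution of the transportation problem from the positive to the negative items. Its support is a forest whose edges carry between $1$ and $W$ units. So the forest has length at most $\|b\|$ and, once its trees are rooted, every subtree has charge in $[-W,W]$. Process each tree from the leaves up. At an item, pool it with the items passed up by its children, remove minimal sets of charge zero while any exist, and pass up the rest. Center the removed sets at the current item. At most $2W$ items cross each edge, and none is left at a root.
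\end{proof}

Let some coordinates of a polytope be designated as \emph{tracked}. The polytope is \emph{$\rho$-sparse} if, on every face of dimension $d$, at most $\rho d$ tracked coordinates are nonconstant. A \emph{column sum} of a matrix always means a sum of absolute values.

\begin{lemma}\label{lem:round}
Let $\Pi$ be a $\rho$-sparse polytope, given by inequalities, on which each tracked coordinate varies by at most $\varepsilon$. Let $A$ be a matrix on the tracked coordinates with column sums at most $\Delta$. Given $w\in\Pi$ and a linear objective, one can find in polynomial time a vertex $w'$ of no larger objective value with $\|A(w'-w)\|_\infty\le\rho\Delta\varepsilon$.
\end{lemma}

\begin{proof}
Let the smallest face containing the current point have dimension $d\ge1$. Call a row large if the absolute values of its entries on the nonconstant tracked coordinates sum to more than $\rho\Delta$. Fewer than $d$ rows are large, so some direction within the face preserves all of them. Follow it, with the sign that does not increase the objective, to a smaller face, and repeat. A row that is no longer large changes by at most $\rho\Delta\varepsilon$ in total from then on.
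\end{proof}

We use two kinds of sparse polytopes. First, a polytope whose edges each change at most $\rho$ coordinates is $\rho$-sparse, since $d$ edge directions span a face of dimension $d$.

Second, the circulations in a network with bounds on the arcs form a $2$-sparse polytope if all tracked arcs meet one \emph{source} node. Indeed, the directions of a face are the circulations on its nonconstant arcs, and none of these arcs is a bridge among them. After the source is deleted, each component that was adjacent to it therefore had at least two arcs to it. So $h$ nonconstant arcs at the source give at least $h/2$ independent cycles. If every arc is bounded by the nearest multiples of $1/M$ below and above its current flow, then all vertices consist of multiples of $1/M$. We call this use of Lemma~\ref{lem:round} \emph{rounding to the grid $1/M$}.

A \emph{chain} is a list of variables represented as arcs from the source to consecutive nodes of a directed path that ends at the source. The arcs of the path carry the prefix sums, so bounds on these can be imposed as well.

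Call $u\in[0,1]^C$ \emph{divisible} if it is a convex combination of $0/1$ vectors in each of which the number of ones is a multiple of $\kappa$. A concatenation of divisible vectors is divisible.

\begin{lemma}\label{lem:div}
The vector $u$ is divisible if and only if
\begin{equation}\label{eq:div}
\sum_{j\in J}\frac{1-u_j}{r}+\sum_{j\in C\setminus J}\frac{u_j}{\kappa-r}\ge1
\qquad\text{for all $J\subseteq C$ with } r=|J|\bmod\kappa\ne0 .
\end{equation}
In that case vectors with $\kappa\lfloor Y\rfloor$ or $\kappa\lceil Y\rceil$ ones suffice, where $Y=u(C)/\kappa$. In particular, $u$ is divisible if $\sum_j\min\{u_j,1-u_j\}\ge\kappa$.
\end{lemma}

\begin{proof}
A set whose size is a multiple of $\kappa$ omits at least $r$ members of $J$ or has at least $\kappa-r$ members outside $J$. This proves necessity. Conversely, let $h=\lfloor Y\rfloor$ and $y=Y-h$. For $|J|=\kappa h+r$, inequality \eqref{eq:div} says that $u(J)\le\kappa h+ry$. If $y>0$ this forces $|C|\ge\kappa(h+1)$, as otherwise $J=C$ violates it. Thus $u$ is majorized by the vector with $\kappa h$ ones, then $\kappa$ entries $y$ if $y>0$, and then zeros. By Rado's theorem \cite{Ra}, $u$ is a convex combination of permutations of that vector, and each permutation is a mixture of vectors of the required kind. The last assertion holds because the $j$th term of \eqref{eq:div} is at least $\min\{u_j,1-u_j\}/\kappa$.
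\end{proof}

\section{The metric $\kappa$-MSBM problem with any number of levels}\label{sec:near}

We prove a statement about general linear constraints. It also covers constraints on sums of bounded numerical covariates.

\begin{theorem}\label{thm:main}
In a metric instance, let $A$ be a rational matrix with columns indexed by $V$ and column sums at most $\Delta$. Suppose that some selection satisfies $t^-\le AX\le t^+$, and let $\OPT$ be the least cost of such a selection. In time $2^{\kappa^{O(1)}}\poly$ one can find a selection of cost at most $\kappa^{O(1)}\OPT$ that violates each constraint by at most $(\kappa+4)\Delta$.
\end{theorem}

Theorem~\ref{thm:near} follows with $\Delta=\kappa P+1$. Use one row per level, with entries $q_v$ on the samples of that level, and one row that counts the selected treatment samples.

The obstacle is divisibility. A fractional assignment can use all $\kappa+1$ controls of a remote site at no cost, while a selection cannot. We therefore look for a fractional solution together with a short graph whose components each have zero charge and divisible control values. A component with many fractional controls is divisible automatically. The other components are handled by a linear program, which is built from a guess of the optimal assignment.

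Fix an optimal selection $X^*$, its $0/1$ assignment vector $x^*$, and a rational number $B>0$ with $B\ge\OPT$. A quantity is \emph{small} if it is at most $\kappa^{O(1)}B$. Put
\[
\tau=\frac1{24\kappa},\qquad W=105\kappa^2 .
\]

\subsection{Partitioning the samples according to a guess}

A \emph{guess} is a vector $x\ge0$ on the treatment--control pairs with $\sum_ec_ex_e\le2B$ and $X_v(x):=x(\partial\{v\})/|q_v|\le1$ for all $v$. The vector $x^*$ is a guess.

Fix a guess $\bar x$. Let $X^0$ be $X(\bar x)$ rounded to a nearest $0/1$ vector, and let $U^0$ be the set of controls with $X^0_v=1$. \emph{Flipping} $v$ changes $X^0_v$ and adds the charge $\sigma_v=q_v(1-2X_v^0)$. The \emph{flip value} of $v$ in $X\in[0,1]^V$ is $|X_v-X^0_v|$, which is affine in $X_v$. Let $p_v(x)$ be the flip value in $X(x)$, and let $\bar p_v=p_v(\bar x)\le1/2$.

\begin{lemma}\label{lem:part}
In polynomial time one can find a laminar family of sets $H$, called \emph{hubs}, and a partition of $V$ into \emph{blocks} $N$ and the vertex sets of trees $T_H\subseteq H$, one for each hub, such that:
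\begin{enumerate}
\item every block has $\bar x(\partial N)\le\tau$, and $\bar p$ sums to less than $4\kappa$ on its controls;
\item every hub has $\diam(H)\le c(T_H)$, and $\bar p$ sums to at least $4\kappa$ on its controls;
\item $\sum_Hc(T_H)+\sum_N\diam(N)\le4B/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with singleton components. A component $S$ is active if $\bar x(\partial S)>\tau$. While there are active components, raise their variables $y_S$ from zero at unit rate until some pair $e$ leaving one of them has $\sum_{S:e\in\partial S}y_S=c_e$. Then add $e$ to a forest $F$ and merge its two components. We call the sets that are components at some time \emph{clusters}. They form a laminar family and each induces a subtree of $F$. Moreover,
\[
\tau\sum_Sy_S\le\sum_Sy_S\,\bar x(\partial S)\le\sum_ec_e\bar x_e\le2B .
\]

Let $H$ be an inactive cluster, and choose $a,b\in H$ at distance $\diam(H)$. Start with the tree that $H$ induces. While some inactive cluster $S\subseteq H\setminus\{a,b\}$ is left by exactly one edge of the current tree, delete the vertices of $S$. The resulting tree $T_H$ contains $a$ and $b$, so $c(T_H)\ge\diam(H)$. The deleted vertices form a union of inactive clusters. Call the maximal ones the children of $H$.

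At any time before $H$ is formed, contract the current components in $T_H$. This gives a tree with at most two inactive leaves, so its active nodes have average degree at most $2$. Every edge of $F$ is tight, and integrating over time gives
\begin{equation}\label{eq:gw}
c(T_H)\le2\sum\{y_S:S\subsetneq H,\ S\text{ meets }T_H\}.
\end{equation}

Now process the final components. If $\bar p$ sums to less than $4\kappa$ on the controls of the current cluster, make it a block. Otherwise make it a hub and process its children. Apply \eqref{eq:gw} to all hubs and blocks. No $y_S$ is counted twice, since $T_H$ avoids the children of $H$. This proves item 3.
\end{proof}

Let $Z$ be the set of vertices of the hub trees. In each block $N$ fix a \emph{root} $r_N$, and let $d_N=\diam(N)$. A block is \emph{rich} if $\bar p$ sums to at least $4\kappa$ on its treatment samples. A \emph{pool} is the set of controls of a minimal hub, or the set of treatment samples of a rich block. The pools are disjoint. Their role is to absorb rounding errors in the charge.

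\subsection{A linear program over bundles}

The set $I_N$ of \emph{listed} samples of $N$ consists of its controls if $N$ is rich, and of all its samples otherwise. A control in $N$ is \emph{heavy} if $\bar p_v>\tau$, and \emph{light} otherwise. Put $\beta_N=|U^0\cap N|\bmod\kappa$ if $N$ is rich, and $\beta_N=(qX^0)(N)$ otherwise. In both cases $\beta_N\equiv|U^0\cap N|\pmod\kappa$. The block has three kinds of \emph{items}:
\begin{itemize}
\item for each set $D$ of its heavy controls, a \emph{core}, which flips $D$ and has charge $\beta_N+\sigma(D)$;
\item for each other listed sample $v$, a \emph{single}, which flips $v$ and has charge $\sigma_v$;
\item if $N$ is rich, any number of \emph{spares}, which flip nothing and have charge $\kappa$ or $-\kappa$.
\end{itemize}
The charge of $N$ under $X(\bar x)$ is at most $\bar x(\partial N)$ in absolute value, so $|\beta_N|\le1+4\kappa+4\kappa^2$. There are at most $96\kappa^2$ heavy controls in $N$. Hence $|\beta_N|+|D|\le W$ for every core.

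A \emph{closed bundle} consists of a center $o\in V$ and at most $3W$ items of total charge zero, with no single repeated and at most one core of each block. Each item, say of block $N$, contributes $d_N+c(r_N,o)$ to the \emph{length} $\ell_g$ of the bundle $g$. If $Z\ne\emptyset$, an \emph{attached bundle} consists of one item, of a block $N$. Its \emph{port} is a point of $Z$ nearest to $r_N$, and its length is $d_N+c(r_N,Z)$. Every bundle is labeled \emph{internal} or \emph{external}. Only a closed bundle with all its items in one block may be labeled internal.

For weights $\lambda_g\ge0$, let $\load_\lambda(v)$ be the weight of the bundles that flip $v$. Let $\ext_\lambda(N)$ be the weight of the external bundles that contain a core of $N$. Define the affine function
\[
\Lambda(x)=\sum_Nd_N\Big(1+x(\partial N)+\sum_{v\in I_N}p_v(x)\Big).
\]
By Lemma~\ref{lem:part}, $\Lambda(\bar x)$ is small. The variables of the linear program are $\lambda$ and $\hat X\in[0,1]^V$, whose flip values are denoted by $\hat p$. The norm constraint is expressed by flow variables.
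\begin{subequations}\label{lp}
\begin{align}
&\textstyle\sum\{\lambda_g:g\text{ contains a core of }N\}=1&&\text{for each block }N,\label{lp:a}\\
&\load_\lambda(v)=\hat p_v&&\text{for each listed }v,\label{lp:b}\\
&t^-\le A\hat X\le t^+,\quad(q\hat X)(V)=0,\quad\|q\hat X\|\le B,\label{lp:c}\\
&\hat p_v\le p_v(\bar x)+\tau&&\text{for each }v,\label{lp:d}\\
&\ext_\lambda(N)\le\bar x(\partial N)+\tau&&\text{for each block }N,\label{lp:e}\\
&\textstyle\hat p(Q)\ge\sum_{v\in Q}p_v(\bar x)-1&&\text{for each pool }Q,\label{lp:f}\\
&\textstyle\sum_g\ell_g\lambda_g\le8W^2(B+\Lambda(\bar x))+B.\label{lp:g}
\end{align}
\end{subequations}

A \emph{base forest} is a forest with no edge leaving a block or meeting $Z$, in which every component that lies in a block and misses its root contains a multiple of $\kappa$ members of $U^0$.

\begin{lemma}\label{lem:guess}
In time $2^{\kappa^{O(1)}}\poly$ one can find a guess $\bar x$, a solution of \eqref{lp} with polynomial support, and a base forest of small length.
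\end{lemma}

\begin{proof}
Fix any guess $\bar x$. We show how to obtain either the two required objects or an affine function $\psi$ with
\begin{equation}\label{eq:cut}
\psi(x^*)\ge\psi(\bar x)+1 .
\end{equation}

\emph{The forest.} In each block take the pairs of $x^*$ inside it. Join to its root every flipped control of $X^*$ and every sample of the block that is matched outside it. This graph has length at most $B+\Lambda(x^*)$. A component that misses the root is a complete matched set or an unselected sample, and $X^*=X^0$ on its controls. So the graph contains a base forest.

Give each member of $U^0$ weight $1$ and all other samples weight $0$, and adjust the weight of $r_N$ so that $N$ has weight $0$ modulo $\kappa$. A base forest is then one that leaves every subset of $N$ of nonzero weight modulo $\kappa$. This is a proper cut requirement, for which \cite{GW} gives a $2$-approximation. If the forest found is longer than $2(2B+\Lambda(\bar x))$, then $\psi=\Lambda/B$ satisfies \eqref{eq:cut}.

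\emph{The linear program.} We turn $X^*$ into bundles. In each block take the core and the singles that describe its flips on $I_N$. If $N$ is rich, add as few spares as make the total charge equal to $(qX^*)(N)$. This is possible because the two charges agree modulo $\kappa$. For other blocks they are already equal. Since $|(qX^*)(N)|\le x^*(\partial N)$, the block has at most $2(1+x^*(\partial N)+\sum_{v\in I_N}p_v(x^*))$ items. Locate them at $r_N$.

If $x^*(\partial N)=0$, split the items of $N$ into internal bundles by Lemma~\ref{lem:split}. To the items of the other blocks add a dummy item of charge $q_v$ at each selected $v\in Z$. The assignment $x^*$ shows that the charge vector of these items has norm at most $B+\Lambda(x^*)$. Apply Lemma~\ref{lem:split}. A set without dummies becomes an external closed bundle. In a set with a dummy, every other item becomes an attached bundle. The distance from such an item to $Z$ is at most the total distance from the items of its set to their center. All the bundles together have length at most
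\[
3W\cdot2W(B+\Lambda(x^*))+2\Lambda(x^*)\le8W^2(B+\Lambda(x^*)).
\]

These bundles and $\hat X=X^*$ satisfy \eqref{lp:a}--\eqref{lp:c}. They also satisfy \eqref{lp:d}--\eqref{lp:g} with $x^*$ in place of $\bar x$ on the right and without the margins $\tau,\tau,1,B$. Divide these last constraints by their margins, so that they read $h_i(\lambda,\hat X)\le\psi_i(\bar x)+1$ with $\psi_i$ affine. If \eqref{lp} is infeasible, duality gives a convex combination of them that every solution of \eqref{lp:a}--\eqref{lp:c} violates. The same combination of the $\psi_i$ satisfies \eqref{eq:cut}.

The program has polynomially many rows. For a fixed center and label, the dual constraint of a closed bundle is additive over its items. A violated constraint is therefore found by dynamic programming on the number of items and their charge, with $2^{O(\kappa^2)}$ cores per block. Attached bundles can be enumerated. So the ellipsoid method \cite{GLS} finds a solution with polynomial support, or the dual multipliers.

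\emph{The guess.} The guesses form a full-dimensional rational polytope that contains $x^*$. The coefficients of $\psi$ are bounded by $2^{\poly}$, independently of $\bar x$. Run the ellipsoid method on this polytope, keeping the half-space $\psi(x)\ge\psi(\bar x)$ whenever the center $\bar x$ is a guess that fails. By \eqref{eq:cut}, all guesses within distance $2^{-\poly}$ of $x^*$ are kept. They have volume at least $2^{-\poly}$, so some guess succeeds within polynomially many steps.
\end{proof}

\subsection{Rounding to a grid}

Fix the output of Lemma~\ref{lem:guess}. By \eqref{lp:f}, each pool has a subset $R$ with $4\kappa-1\le\hat p(R)\le4\kappa$. Choose one and call it the \emph{anchor} of the pool. Let $\omega_R$ be the probability vector on $R$ proportional to $\hat p$. For each hub $H$ choose a minimal hub inside it, and let $R(H)$ be the anchor of that hub.

\begin{lemma}\label{lem:grid}
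For some integer $M=\kappa^{O(1)}$, one can find in polynomial time weights $\lambda'$, a vector $X'\in[0,1]^V$ with flip values $p'$, and an edge set $E$, such that:
\begin{enumerate}
\item all $\lambda'_g$ and all $q_vX'_v$ are multiples of $1/M$, and $\|A(X'-\hat X)\|_\infty\le\Delta$;
\item $\lambda'$ satisfies \eqref{lp:a}, $\ext_{\lambda'}(N)\le3\tau$ for each block, and $\load_{\lambda'}(v)\le3\tau$ for each light control;
\item $p'_v=\load_{\lambda'}(v)$ for each control that lies in a block and in no anchor;
\item on each control anchor, $p'\le2/3$, the sum of $p'$ lies in $[2\kappa,4\kappa+1]$, and the sum of $\load_{\lambda'}$ is at most $4\kappa+1$;
\item $\sum_g\ell_g\lambda'_g$ and $c(E)$ are small, and every component of $(V,E)$ has charge zero under $X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first specify how the samples respond to a change in the weights. A flip of $v$ has the vector $\sigma_v\mathbf 1_v$, except that it has the vector $\sigma_v\omega_R$ if $v$ lies in an anchor $R$. The vector of a single is that of its flip. The vector of a core is $\beta_N\mathbf 1_{r_N}$ plus those of its flips. The vector of a spare is its charge times $\omega_R$, where $R$ is the treatment anchor of its block. Let $b_g$ be the sum of the vectors of the items of $g$. If $g$ is attached, with charge $a$ and port on $T_H$, subtract $a\,\omega_{R(H)}$ from this sum. Then $b_g(V)=0$ and $\|b_g\|_1\le3W^2$. For weights $\lambda'$ satisfying \eqref{lp:a}, define $\tilde X$ by
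\begin{equation}\label{eq:resp}
q\tilde X=q\hat X+\sum_g(\lambda'_g-\lambda_g)b_g .
\end{equation}
The terms $\beta_N\mathbf 1_{r_N}$ cancel by \eqref{lp:a}. So a listed sample outside the anchors gets the flip value $\load_{\lambda'}(v)$, and the charges on an anchor $R$ change by $\theta_R\,\omega_R$ for a number $\theta_R$ linear in $\lambda'-\lambda$. All other samples are unchanged.

We round the positive weights to the grid in two steps. In both, the objective is $\sum_g\ell_g\lambda'_g$. The rows are those of $A\tilde X/\Delta$, all loads, the total load on each anchor, all $\ext(N)$, and all $\theta_R$. A unit change in one weight changes these rows by $O(W^2)$ in total.

\emph{Step 1: external bundles.} For each hub $H$ and each charge $a$, the attached bundles of charge $a$ with ports on $T_H$ form a chain, in the tour order of their ports. Every other external bundle forms a chain by itself. To maintain \eqref{lp:a}, multiply the weights of the internal bundles that contain a core of $N$ by $(1-\ext_{\lambda'}(N))/(1-\ext_\lambda(N))$. This is affine in the external weights, and a unit change in one of them changes the internal weights by at most $3W$ in total. So the column sums are $O(W^3)$.

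\emph{Step 2: internal bundles.} Those that contain a core of $N$ form a chain. Its total is already on the grid and so stays fixed. Every other internal bundle forms a chain by itself.

Let $M$ be a sufficiently large constant multiple of $W^3/\tau$. By Lemma~\ref{lem:round}, each step changes each row by at most $\tau/3$. In particular the multipliers in Step 1 are positive, and item 2 holds. All loads are at most $1/2+2\tau$. The flip value of an anchor sample changes by at most $\tau\hat p_v/\hat p(R)$, so it stays in $[0,0.6]$. Hence $\tilde X\in[0,1]^V$.

We claim that $\|q\tilde X\|$ is small. By \eqref{lp:c} it suffices to route the sum in \eqref{eq:resp}.
\begin{itemize}
\item Replace the vector $\sigma_v\omega_R$ of each flip in a control anchor by $\sigma_v\mathbf 1_v$. The total load on $R$ is at most $4\kappa+1$ under both $\lambda$ and $\lambda'$. So this costs at most $(8\kappa+2)\diam(H)$, where $H$ is the minimal hub containing $R$.
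\item The vector of each item is now supported in its block and has $\ell_1$-norm at most $W$. Move it to the center or port of its bundle, at a total cost of at most $W\sum_g\ell_g(\lambda_g+\lambda'_g)$. The closed bundles vanish.
\item For each chain of attached bundles, carry the charge along the tour order of $T_H$ and then to $R(H)$. Every prefix sum of weights changed by at most $1/M$. So each of the at most $2W+1$ chains of $H$ costs at most $(W/M)\cdot3c(T_H)$.
\end{itemize}
These costs are small by Lemma~\ref{lem:part} and \eqref{lp:g}.

\emph{Step 3: samples.} Take an optimal transportation plan for $q\tilde X$. Extend it to a circulation by arcs from the source to the controls and from the treatment samples to the source, with flows $|q_v|\tilde X_v$. Round it to the grid. The objective is the transportation cost, and the rows are those of $A\tilde X/\Delta$ and the sum of the flip values on each anchor. Each row again changes by at most $\tau/3$. Let $X'$ be the resulting vector and $E$ the support of the resulting plan. Then $c(E)\le M\|q\tilde X\|$, and every component of $(V,E)$ has charge zero. Values already on the grid do not move, which gives item 3. Items 1 and 4 follow by adding the errors of the three steps.
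\end{proof}

\subsection{A short graph with divisible components}

Let $G_0$ be the graph on $V$ with the following edges:
\begin{itemize}
\item the base forest and the hub trees;
\item for each hub $H$, an edge from $T_H$ to the tree of its chosen minimal hub;
\item for each bundle with $\lambda'_g>0$, a path through the roots of its blocks, an edge from each control it flips to the root of that control's block, and, if it is attached, an edge from its root to its port;
\item for each control $v$ of an anchor with $p'_v>0$ or $\load_{\lambda'}(v)>0$, an edge to the tree of the minimal hub containing $v$.
\end{itemize}
The edges of a bundle have length $O(W\ell_g)$, and its weight is at least $1/M$. Each anchor contributes at most $2M(4\kappa+1)$ edges, none longer than the diameter of its hub. Hence $G_0$ has small length.

\begin{lemma}\label{lem:comp}
The restriction $u$ of $X'$ to the controls of any component $C$ of $G_0$ is divisible.
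\end{lemma}

\begin{proof}
If $C$ meets $Z$, it contains all controls with $p'_v>0$ of some anchor. For these, $\min\{u_v,1-u_v\}\ge p'_v/2$. The sum is at least $\kappa$, and Lemma~\ref{lem:div} applies.

Suppose that $C$ avoids $Z$. Then $p'_v=\load_{\lambda'}(v)$ for every control of $C$, since both values are zero for its anchor controls. If $C$ contains no root, it is a component of the base forest with all loads zero, and we are done. Otherwise $C$ contains the root of every block that it meets, and the definition of a base forest gives
\begin{equation}\label{eq:res}
\sum_{N:\,r_N\in C}\beta_N\equiv|U^0\cap C|\pmod\kappa .
\end{equation}
Every bundle of positive weight with an item of such a block is closed, uses only such blocks, and flips no control outside $C$. We consider only these bundles.

Divide the controls of $C$ into \emph{units}. Each block with its root in $C$ gives one unit, possibly empty, consisting of its heavy controls in $C$. Each light control is a unit by itself. A bundle \emph{covers} the units of its cores and of its light singles, and specifies which controls in these units are selected. For each light control $v$ add an artificial bundle of weight $1-\load_{\lambda'}(v)$ and charge zero, which covers $v$ and leaves it unflipped. Now every unit is covered with total weight $1$, and $u_j$ is the average state of $j$ in the bundles that cover its unit.

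We verify \eqref{eq:div} for a set $J$ with $r=|J|\bmod\kappa\ne0$. Define
\[
\phi(z)=\min\Big\{\frac ar+\frac b{\kappa-r}:\ a,b\in\mathbb Z_{\ge0},\ a-b\equiv z\pmod\kappa\Big\}.
\]
This function is subadditive, $\phi(r)=1$, and $\phi(z)\ge1/\kappa$ when $z\not\equiv0$. For a unit $e$, let $z_e$ be the charge of the flips that turn $U^0$ into $J$ on $e$, plus $\beta_N$ if $e$ is the unit of a block $N$. By \eqref{eq:res}, $\sum_ez_e\equiv r$. Let $z(g)$ be the sum of $z_e$ over the units that $g$ covers.

Suppose that, in these units, $g$ omits $a$ members of $J$ and selects $b$ nonmembers. Its cores and control singles have total charge $0$ modulo $\kappa$, because all other items have charge $\pm\kappa$. Hence $a-b\equiv z(g)$. The left side of \eqref{eq:div} is therefore at least $\sum_g\lambda'_g\phi(z(g))$, and we show that this is at least $1$.

Call a unit \emph{marked} if $z_e\not\equiv0$. Suppose first that at most $8\kappa$ units are marked. A bundle that covers two marked units either flips a marked light control, or is external and contains a core of a marked block. By Lemma~\ref{lem:grid}, such bundles have total weight at most $8\kappa\cdot3\tau=1$. Put
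\[
\Phi=\sum_e\phi(z_e),\qquad D_g=\sum_{e\text{ covered by }g}\phi(z_e)-\phi(z(g)).
\]
Subadditivity gives $\Phi\ge1$ and $\Phi-D_g\ge\phi(r)=1$. Also $D_g=0$ unless $g$ covers two marked units. Therefore
\[
\sum_g\lambda'_g\phi(z(g))=\Phi-\sum_g\lambda'_gD_g\ge\Phi-(\Phi-1)=1 .
\]

Suppose next that more than $8\kappa$ units are marked. If at least $2\kappa$ of them are light controls, their artificial bundles each have weight at least $1/2$. Otherwise at least $2\kappa$ of them are units of blocks, and each of these is the only marked unit in bundles of total weight at least $1-3\tau-2\kappa\cdot3\tau\ge1/2$. In both cases the bundles with exactly one marked unit have weight at least $\kappa$, and each has $\phi(z(g))\ge1/\kappa$.
\end{proof}

\subsection{Rounding to a selection}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be $G_0$ with the edges of $E$ added. Its length is small. By Lemmas~\ref{lem:grid} and~\ref{lem:comp}, each of its components has charge zero and divisible control values under $X'$.

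In each component reserve $\kappa M$ fractional controls, or all of them if there are fewer. Form one chain from the other controls and one from the treatment samples, both in tour order. Fix the total of each chain, and bound every other arc by the nearest integers below and above its flow. Apply Lemma~\ref{lem:round} with the matrix $A$ to all chains together. Each row changes by at most $2\Delta$.

At the resulting vertex, the arcs strictly between their bounds form a forest. So the fractional arcs of a chain, if there are any, form one cycle through the arc that carries its total. Hence each chain has at most one fractional variable. The control values of each component are still divisible. Either they are unchanged, or the $\kappa M$ reserved controls each have $\min\{u_j,1-u_j\}\ge1/M$ and Lemma~\ref{lem:div} applies.

A component $C$ now has at most $\kappa M+2$ fractional samples. Let $\Pi_C$ be the convex hull of the $0/1$ settings of these samples that give $C$ charge zero. Its inequalities can be listed in time $2^{\kappa^{O(1)}}$. The current point lies in $\Pi_C$. To see this, let $Y$ be the sum of the treatment values in $C$. The control values are a mixture of vectors with $\kappa\lfloor Y\rfloor$ or $\kappa\lceil Y\rceil$ ones. If $Y$ is fractional, the latter have weight $Y-\lfloor Y\rfloor$, which is the value of the only fractional treatment sample. Select that sample in exactly those cases.

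Two adjacent vertices of $\Pi_C$ differ in a minimal set of changes of total charge zero. Otherwise the set would split in two, giving two other vertices with the same midpoint. A minimal zero-sum collection of numbers from $\{\pm1,\pm\kappa\}$ has size $2$ or $\kappa+1$. So $\prod_C\Pi_C$ is $(\kappa+1)$-sparse. Lemma~\ref{lem:round} yields a vertex, and thus a selection $X$, with
\[
\|A(X-\hat X)\|_\infty\le\Delta+2\Delta+(\kappa+1)\Delta=(\kappa+4)\Delta .
\]
On each component, $qX-qX'$ sums to zero and its prefix sums in tour order are $O(\kappa M)$. So $\|qX\|\le\|qX'\|+O(\kappa M)\,c(G)\le\alpha B$ for an explicit $\alpha=\kappa^{O(1)}$.

Finally, run the algorithm for $B=2^i/(2\alpha)$, $i=0,1,\dots$, until $B$ exceeds $|V|\diam(V)$. Abandon runs that exceed the time bound, and return the cheapest selection found. The first value $B\ge\OPT$ gives cost at most $2\alpha\OPT$ if $\OPT>0$. If $\OPT=0$ it gives an integer cost of at most $1/2$, which is zero.
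\end{proof}

\section{Fixed-parameter tractable approximation with exact fine balance}\label{sec:fpt}

With few levels, the error left by Theorem~\ref{thm:main} can be removed by changing a bounded number of samples. We use the Steinitz lemma in the following form \cite{GS}: vectors in $\mathbb R^m$ of norm at most $\gamma$ that sum to zero can be ordered so that every partial sum has norm at most $m\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a feasible size $s$. Write fine balance and $|S|=s$ as $AX=t$, where $A$ is integral with $m=k+1$ rows and $\Delta=\kappa P+1\le\kappa k+1$. Let $X^*$ be optimal and let $X$ be the selection from Theorem~\ref{thm:main}.

An \emph{exchange} is a set of at most $3\kappa$ samples, together with a center, such that changing their values in $X$ leaves the total charge zero. Its length is the sum of their distances to the center, and its \emph{effect} is the resulting change in $AX$. Applying disjoint exchanges raises the cost by at most $\kappa$ times their total length. By Lemma~\ref{lem:split} with $W=\kappa$, the samples on which $X$ and $X^*$ differ split into exchanges of total length at most $2\kappa(\|qX\|+\OPT_s)$. Their effects sum to $t-AX$.

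Take a minimal subfamily whose effects still sum to $t-AX$, and let $h$ be its size. These effects and the vector $AX-t$ sum to zero and have $\ell_\infty$-norm at most $5\kappa\Delta$. Order them by the Steinitz lemma. If two of the $h+1$ partial sums were equal, the vectors would split into two nonempty parts of sum zero. The part without $AX-t$ could then be dropped, contrary to minimality. Hence $h<h_0:=(10m\kappa\Delta+1)^m$.

It remains to find a shortest family of fewer than $h_0$ disjoint exchanges with total effect $t-AX$. The \emph{type} of a sample is the change in charge and in $AX$ caused by changing its value. The number of types is bounded in terms of $\kappa$ and $k$. Let $h_1=3\kappa h_0$. By \cite{NSS}, one can construct $2^{O(h_1)}\poly$ colorings of $V$ with $h_1$ colors such that every set of at most $h_1$ samples gets distinct colors in one of them.

For each coloring, enumerate all ways to arrange some of the colors into exchanges and to give each of these colors a type, such that every exchange has charge zero and the total effect is $t-AX$. The exchanges can now be optimized separately: try every center and take the nearest sample of each required color and type. This takes time $f(\kappa,k)\cdot\poly$. Applying the shortest family found gives a finely balanced selection of size $s$ and cost at most
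\[
\|qX\|+2\kappa^2(\|qX\|+\OPT_s)\le\kappa^{O(1)}\OPT_s .
\]

The procedure returns only finely balanced selections of size $s$, and it succeeds whenever one exists. Run it for every $s$ and keep the result for the largest $s$ at which it succeeds.
\end{proof}

\section{Hardness results for metric instances}\label{sec:hard}

The first result adapts the reduction used for two-covariate selection in \cite{HLR}, with one covariate replaced by location.

\begin{theorem}\label{thm:hard}
For every fixed $\kappa\ge3$, it is NP-hard to decide whether a metric instance of $1$-covariate $\kappa$-MSBM has optimal cost zero, when the number of levels is part of the input.
\end{theorem}

\begin{proof}
We reduce from exact cover by $\kappa$-sets, which is NP-complete for every $\kappa\ge3$. Let there be $\kappa h$ elements. We may assume that there are at least $h$ sets and that every element lies in one of them. Create a level for each element and one more level $0$. Create a site for each element and each set. Distances are $0$ within a site and $1$ between sites.

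The site of element $e$ has one treatment sample of level $e$, $\kappa-1$ controls of level $e$, and one control of level $0$. The site of a set has one treatment sample of level $0$ and one control of level $e$ for each of its elements $e$.

Level $0$ has exactly $\kappa h$ controls. So a maximum finely balanced selection takes the treatment samples of all element sites and of $h$ set sites. It has cost zero exactly when each of these is assigned the $\kappa$ controls of its own site. Such an assignment balances level $e$ exactly when one of the $h$ chosen sets, and no other, contains $e$. Thus the optimal cost is zero if and only if an exact cover exists.
\end{proof}

The second result shows that the dependence on $P$ in Theorem~\ref{thm:near} cannot be removed, although it may be reducible.

\begin{theorem}
There is a constant $\varepsilon>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm achieves the guarantee of Theorem~\ref{thm:near} with additive error $\varepsilon\sqrt P$. This holds for $\kappa=1$ and all distances zero.
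\end{theorem}

\begin{proof}
For a system of $P=O(n)$ sets $C_1,\dots,C_P$ on $n$ elements, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$ \cite{CNN}. We may assume that every $|C_p|$ is even. Use one binary covariate per set. The controls are the $n$ incidence vectors of the elements and $n$ zero vectors. Take $n$ treatment samples, of which exactly $|C_p|/2$ have value $1$ in covariate $p$, and let $s=n$.

If the discrepancy is zero, one color class together with enough zero vectors gives a finely balanced selection of size $n$. Conversely, suppose that a selection has size and balance errors at most $\gamma$. Then its selected elements include $|C_p|/2\pm2\gamma$ members of every $C_p$, so the discrepancy is at most $4\gamma$. For $\gamma=\varepsilon\sqrt P$ with $\varepsilon$ small enough, this separates the two cases.
\end{proof}

\end{document}
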